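# A necessary and sufficient condition for Mycielski-regularity on separable metric spaces

Claude

*Autonomous unpublished manuscript*

## 1 The problem

**1A The question** Throughout, $(X,\rho)$ is a separable metric space and $\mu$ is a Borel probability measure on $X$, or the completion of one. Let $\omega(0),\omega(1),\dots$ be independent points with law $\mu$. For $f:X\to\mathbb R$, let $F(\omega{\restriction}n,f)(x)$ be the value of $f$ at the nearest to $x$ of $\omega(0),\dots,\omega(n-1)$, ties going to the earliest. Following Fremlin 10, call $\mu$ **Mycielski-regular** if, for each measurable $f$, almost surely $F(\omega{\restriction}n,f)\to f$ in measure.

The main results of Fremlin 10 (3B and 5B) establish this property for measures on the line and for Lebesgue measure on a cube. Problem 1E there asks for a description of all the measures which have it. This note gives one for separable $X$. The condition involves no random objects, and nothing is assumed about atoms or about the measures of spheres.

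**1B Definitions (a)** Write $B(x,\alpha)$ and $U(x,\alpha)$ for closed and open balls. Let $m$ be the product of $\mu$ and Lebesgue measure on $W=X\times[1,\infty[$. The **generation** $|w|$ of $w=(y,s)\in W$ is the integer $j$ with $2^j\le s<2^{j+1}$. For a closed set $K\subseteq X$, $x\in K$ and $n\in\mathbb N$, let $D_n(x)$ be the set of $w=(y,s)$ such that

$$y\notin K,\qquad |w|\le n,\qquad \mu B(x,\rho(x,y))\le2^{-|w|},\qquad \mu U(x,\rho(x,y))\le2^{-n}.$$

**(b)** An **array of order $n$** is a non-empty finite sequence $\langle(g_r,p_r,j_r)\rangle_{1\le r\le l}$ in which

- $0\le j_1\le\dots\le j_l\le n$ are integers, and $0<p_r\le1$;
- $g_r:W\to[0,1/p_r]$ is Borel, $\int g_r\,dm\le1$, and $g_r(w)=0$ unless $j_r\le|w|\le n$;
- $g_qg_r=0$ when $q\ne r$.

Its **reach** in $K$ is

$$\int_K\min\Bigl(1,\sum_{r=1}^l\int_{D_n(x)}g_r\,dm\Bigr)\mu(dx).$$

**(c)** For a sequence $\pi$ in $[0,\infty[$, write $\pi[j,n]=\pi_j+\dots+\pi_n$. Say that $\pi$ **controls** the array if

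$$p_1p_2\cdots p_r\le\pi[j_r,n]\quad\text{for at least one }r.$$

**(d)** For $n\ge1$, let $\alpha_n(x)$ be the greatest $\alpha\ge 0$ with $\mu U(x,\alpha)\le2^{-n}$, and put $B_n(x)=B(x,\alpha_n(x))$. Finally, put

$$\eta_j=\sup_{y\in X}\mu\{x:\mu B(x,\rho(x,y))\le2^{-j}\},\qquad\Psi(v)=v\ln^+v.$$

**1C Theorem** A Borel probability measure $\mu$ on a separable metric space (or its completion) is Mycielski-regular if and only if, for every closed set $K$ and every $\epsilon>0$, there is a summable sequence which controls every array whose reach in $K$ is at least $\epsilon$.

The proof occupies §§2–5.

**1D Remarks (a)** Think of $(y,s)$ as a sample point $y$ arriving at time $s$. The points of $D_n(x)$ lie outside $K$ and have a fair chance of being the nearest neighbour of $x$ at time $2^{n+1}$. An array asks for $l$ sample points with densities $g_r$, the $r$th at the price of a factor $p_r$ in probability. The sum $\pi[j_r,n]$ appears because a tie can keep an early point in possession for many generations.

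**(b)** The best controlling sequence is given by a recursion. Fix $K$ and $\epsilon$. Set $u_0=0$ and

$$u_{n+1}=\max\Bigl(u_n,\ \sup\min_r\,(u_{j_r}+p_1\cdots p_r)\Bigr),$$

the supremum being over arrays of order $n$ and reach at least $\epsilon$. Then $\pi_n=u_{n+1}-u_n\in[0,1]$ controls all these arrays. If $\pi'$ also controls them, induction gives $u_{n+1}\le\pi'[0,n]$. So the condition of 1C says that $\langle u_n\rangle$ is bounded for every $K$ and $\epsilon$.

**(c)** Consequences are drawn in §6.

- When spheres are negligible, the condition becomes the convergence of a series of Wiener type (6A).
- The Lebesgue density property together with $\eta_j=O(1/\ln j)$ is sufficient, and this rate cannot be relaxed (6B, 6D).
- Problems 8A–8C of Fremlin 10 have positive answers (6C), and Problem 8D has a negative answer (6D).

**1E Earlier work** Mycielski proved convergence in the product measure under the Lebesgue density property (see Fremlin 10, 6B). Bass 12 proved Mycielski-regularity for certain self-similar measures.

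In Euclidean space there is a parallel statistical literature, which overlaps with 6C(a). Wagner 71 and Fritz 75 obtained almost sure convergence of the nearest neighbour error under continuity hypotheses, and Devroye 81 obtained convergence in probability for every distribution. Penrose 07 treats almost sure approximation of Borel sets by Voronoi cells, for samples with suitable densities.

In metric spaces, Cesari & Colomboni 20 characterize convergence in mean at a given point. Pestov 25 shows that the complete separable spaces on which the noiseless rule converges in probability for every measure are those of $\sigma$-finite Nagata dimension. Kumari & Pestov 24 prove almost sure convergence in such spaces for a growing number of neighbours, in the absence of ties. Balls of prescribed mass are used for mean square convergence in Györfi et al. 26. None of these characterizes almost sure convergence for an individual measure, and I know of no published result which does.

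Several methods are borrowed. The controlling sequence is modelled on the majorizing measures of Fernique and Talagrand (Talagrand 21). The second moment argument of §4 is of the kind used for random coverings and for percolation on trees (Kahane 85, Lyons 92). The bookkeeping in 5D is that of the greedy algorithm for submodular functions (Fisher, Nemhauser & Wolsey 78). Park & Pham 24 give first moment certificates for general positive processes; their theorem is not used here.

## 2 General remarks

**2A Notation** With $K$ fixed, put $C_n(w)=\{x\in K:w\in D_n(x)\}$. For $I\subseteq\mathbb N$, put $W_I=\{w:|w|\in I\}$. The functions $(x,\alpha)\mapsto\mu B(x,\alpha)$ and $(x,\alpha)\mapsto\mu U(x,\alpha)$ are semicontinuous, so the sets and functions defined from them are Borel.

We always have $\mu U(x,\alpha_n(x))\le2^{-n}\le\mu B_n(x)$. On the support of $\mu$, which is conegligible, $\alpha_n(x)\downarrow0$. The function $\Psi$ is convex, and $\Psi(cv)\le c\Psi(v)$ for $0\le c\le1$.

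**2B Lemma (a)** For each $w$, the sets $C_n(w)$, $n\ge|w|$, are non-increasing and have negligible intersection.

**(b)** $\mu C_n(w)\le\eta_{|w|}$, and $\eta_j\downarrow0$.

**(c)** If an array is divided into subsequences, its reach is at most the sum of theirs. A single term has reach at most $\eta_{j_r}$. Deleting all terms with $p_r>\theta$ lowers the reach by at most $\int_K\min(1,mD_n(x)/\theta)\,\mu(dx)$.

**(d)** A non-negative integrable Borel function $g$ on $W$ is a finite sum of non-negative Borel functions $g_r$ with $g_qg_r=0$ for $q\ne r$, $\int g_r\,dm\le1$, and

$$\sum_{r\ge2}\ln^+\sup g_r\le\int\Psi(g)\,dm.$$

**proof (a)** Monotonicity is clear. If $x$ is in every $C_n(y,s)$, then $\rho(x,y)>0$ and $\mu U(x,\rho(x,y))=0$, so $x$ is outside the support.

**(b)** The first statement is immediate. If $E=\{x:\mu B(x,\rho(x,y))\le2^{-j}\}$, then $E^2$ is included in

$$\{(x,x'):\rho(x,x')\le\alpha_j(x)+\alpha_j(x'),\ \mu\{x\}\le2^{-j}\}.$$

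These sets do not depend on $y$, and decrease with $j$. Up to a negligible set, their intersection lies in $\{(x,x):\mu\{x\}=0\}$, which is $\mu^2$-negligible.

**(c)** Use the subadditivity of $\min(1,\cdot)$, Fubini's theorem with (b), and the fact that the deleted functions have sum at most $1/\theta$.

**(d)** Since $m$ is atomless, there is a Borel partition $E_1,\dots,E_l$ of $W$ with $\sup_{E_{r+1}}g\le\inf_{E_r}g$ and $\int_{E_r}g=1$ for $r<l$, and with $\int_{E_l}g\le1$. Put $g_r=g\chi E_r$. Then $\ln^+\sup g_{r+1}\le\int_{E_r}\Psi(g)\,dm$.

**2C The Poisson sample** Let $s_0<s_1<\dots$ be a Poisson process of rate $L$ on $[1,\infty[$, independent of $\omega$. Then $\Pi=\{(\omega(i),s_i):i\in\mathbb N\}$ is a Poisson process with intensity $Lm$. Its restrictions to disjoint sets are independent, and

$$\mathbb E\prod_{w\in\Pi}(1+h(w))=\exp\Bigl(L\int h\,dm\Bigr)$$

for bounded $h\ge-1$ vanishing off a set of finite measure (Last & Penrose 18, Chapters 3 and 5). Except in part of the proof of 3A, $L=1$. Put

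$$Z_n=\mu\Bigl(\bigcup_{w\in\Pi}C_n(w)\Bigr).$$

As $\mathbb EZ_n=\int_K(1-e^{-mD_n(x)})\,\mu(dx)$, almost sure convergence of $Z_n$ to $0$ implies

$$mD_n(x)\to0\ \text{ in measure on }K.\tag{D}$$

**2D Lemma** Let $H$ be an event with $\Pr H\le\theta\le1/e$. Let $h\ge0$ be a bounded Borel function, zero off a set of finite measure, such that $\theta\int_Eh\,dm\le\mathbb E(\chi H\cdot\#(\Pi\cap E))$ for all Borel $E\subseteq W$. Then

$$\int\Psi(h/e)\,dm\le\frac1e\ln\frac1\theta.$$

**proof** We may suppose that $\Pr H>0$. Put $S=\sum_{w\in\Pi}\ln^+h(w)$ and $c=\int(h-1)^+dm$, so that $\mathbb Ee^S=e^c$. Jensen's inequality gives $\mathbb E(S\mid H)\le c+\ln(1/\Pr H)$. Since $t\ln(1/t)$ increases on $]0,1/e]$,

$$\int h\ln^+h\,dm\le\theta^{-1}\mathbb E(\chi H\cdot S)\le c+\ln(1/\theta).$$

Finally, $h\ln^+h-(h-1)^+\ge e\Psi(h/e)$.

## 3 Reduction to a covering problem

**3A Theorem** $\mu$ is Mycielski-regular if and only if $Z_n\to0$ almost surely for every closed $K$.

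**proof** Let $e_t$ be the measure of the set of $x\in K$ whose nearest neighbour, among the points arriving before time $t$, lies outside $K$. (Put $e_t=0$ if no point has arrived.) Whether $e_t\to0$ depends only on $\omega$, apart from a negligible event.

**(a)** Suppose that $\mu$ is Mycielski-regular, so that $e_t\to0$ almost surely. Condition on the part $\Pi'$ of $\Pi$ outside $K\times[1,\infty[$, which determines every $Z_n$. Suppose that $w=(y,s)\in\Pi'\cap D_n(x)$. A point of $K$ can be preferred to $w$ by $x$ at time $2^{n+1}$ only if it lies in

$$\bigl(U(x,\rho(x,y))\times[1,2^{n+1}[\bigr)\cup\bigl(B(x,\rho(x,y))\times[1,2^{|w|+1}[\bigr).$$

This set has measure at most $4$. So $\mathbb E(e_{2^{n+1}}\mid\Pi')\ge e^{-4}Z_n$, and

$$\mathbb E\sup_{n\ge N}Z_n\le e^4\,\mathbb E\sup_{t\ge2^N}e_t\to0.$$

**(b)** From now on suppose that $Z_n\to0$ almost surely for every closed $K$. Then (D) holds. By superposition, $Z_n\to0$ almost surely for every integer rate $L$.

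Let $X_0$ be the set of points of the support which are not atoms. For $x\in X_0$, define the integer $i_n(x)$ by

$$2^{-i_n(x)-1}<\mu B_n(x)\le2^{-i_n(x)}.$$

Then $i_n(x)\le n$ and $i_n(x)\uparrow\infty$. If $i_n(x)=i$, then $B_{i+1}(x)\subseteq B_n(x)$, so $x$ belongs to $A_i=\{x:\mu B_{i+1}(x)\le2^{-i}\}$.

Put $h_i(y)=\mu\{x\in A_i:y\in B_{i+1}(x)\}$. Then $\int h_i\,d\mu\le2^{-i}$, so $\mu\{y:h_i(y)>2^{-i/2}\}\le2^{-i/2}$. Call a closed set $K\subseteq X_0$ **good** if $\sup_Kh_i\le2^{-i/2}$ for all large $i$. By the Borel–Cantelli lemma and inner regularity, every measurable subset of $X_0$ can be approximated in measure from within by good sets.

**(c)** Fix a good $K$ and a rate $L$. For $i\ge1$, let $V_i(x)$ be $1$ if $\Pi$ misses $(K\cap B_{i+1}(x))\times[2^{i-1},2^i[$, and $0$ otherwise. Put $V_0=1$. We have

$$0\le\operatorname{Cov}(V_i(x),V_i(x'))\le L2^{i-1}\mu(K\cap B_{i+1}(x)\cap B_{i+1}(x')).$$

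So for large $i$ and any Borel $E\subseteq A_i$, the variable $\Delta_i(E)=\int_E(V_i-\mathbb EV_i)\,d\mu$ has variance at most $L2^{i-1}\int_Kh_i^2\,d\mu\le L2^{-i/2}$.

Suppose that $\langle E_n\rangle$ is a non-decreasing sequence of Borel subsets of $A_i$. Every $E_n$ is within $2^{-i/8}$, in measure, of one of at most $1+2^{i/8}$ chosen members of the sequence. Hence

$$\mathbb E\sup_n|\Delta_i(E_n)|\le(1+2\sqrt L)2^{-i/8}.$$

The set $K_{in}=\{x\in K:i_n(x)=i\}$ is the difference of $K\cap A_i\cap\{i_n\ge i\}$ and $K\cap A_i\cap\{i_n\ge i+1\}$, both non-decreasing in $n$. So $\sum_i\sup_n|\Delta_i(K_{in})|$ is almost surely finite. As $\mu K_{in}\to0$ for each $i$, it follows that $\sum_i\Delta_i(K_{in})\to0$ almost surely.

If $x\in K_{in}$, then $(B_n(x)\setminus K)\times[2^i,2^{i+1}[\ \subseteq D_n(x)$, so

$$2^i\mu(K\cap B_{i+1}(x))\ge\tfrac12-mD_n(x).$$

With (D), we conclude that almost surely

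$$\limsup_{n\to\infty}\int_KV_{i_n(x)}(x)\,\mu(dx)\le e^{-L/4}.$$

**(d)** Suppose that $2^n<t\le2^{n+1}$, $x\in K_{in}$ and $V_i(x)=0$. Some point of $B_n(x)$ arrived before time $2^i$. So the nearest neighbour $w=(y,s)$ of $x$ at time $t$ has $y\in B_n(x)$.

If $\rho(x,y)<\alpha_n(x)$, then $\mu B(x,\rho(x,y))\le2^{-n}\le2^{-|w|}$. If $\rho(x,y)=\alpha_n(x)$, the rule for ties gives $s<2^i$, and $\mu B(x,\rho(x,y))\le2^{-i}\le2^{-|w|}$. In either case, $y\notin K$ implies $w\in D_n(x)$. Therefore

$$e_t\le Z_n+\int_KV_{i_n(x)}(x)\,\mu(dx),$$

and $\limsup_te_t\le e^{-L/4}$ almost surely. As $L$ is arbitrary, $e_t\to0$ almost surely.

**(e)** Let $f$ be measurable and $\gamma>0$. There is a countable disjoint family of good sets, covering almost all of $X_0$, on each of which $f$ oscillates by at most $\gamma$. By (d) and dominated convergence for the sum over this family,

$$\mu\{x\in X_0:|F(\omega{\restriction}n,f)(x)-f(x)|>\gamma\}\to0$$

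almost surely. Almost surely every atom is sampled, and from then on it is its own nearest neighbour. So $\mu$ is Mycielski-regular.

## 4 The condition is necessary

**4A Proposition** Let $K$ be a closed set for which $Z_n\to0$ almost surely, and let $\epsilon>0$. Then the sequence $\langle u_n\rangle$ of 1D(b) is bounded.

**proof (a)** Suppose otherwise, and put $\pi_n=u_{n+1}-u_n$. When $\pi_n>0$, choose an array of order $n$ and reach at least $\epsilon$ with $\min_r(u_{j_r}+p_1\cdots p_r)\ge u_n+\frac12\pi_n$. Then

$$\pi[j_r,n]\le2p_1\cdots p_r\quad\text{for every }r.\tag{1}$$

Delete the terms with $p_r>\frac14$. This preserves (1). By (D) and 2B(c), it leaves reach at least $\epsilon/2$ when $n$ is large.

**(b)** For such an array, put

$$\xi_r=1-\prod_{w\in\Pi}(1-p_rg_r(w)),\qquad\Lambda_{nr}=1+\frac{\xi_r-\mathbb E\xi_r}{4p_r},\qquad\Lambda_n=\prod_r\Lambda_{nr}.$$

Since $0\le\xi_r\le1$ and $\mathbb E\xi_r\le p_r\le\frac14$,

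$$\frac{\xi_r}{4p_r}\le\Lambda_{nr}\le\frac1{2p_r},\qquad\mathbb E\Lambda_{nr}=1.$$

Fix $x\in K$, and put $\gamma_r=\int_{D_n(x)}g_r\,dm\le1$. Let $H_r$ be the event that $\Pi$ meets $D_n(x)\cap\{g_r>0\}$. Then

$$\mathbb E(\Lambda_{nr}\chi H_r)\ge\frac{1-e^{-p_r\gamma_r}}{4p_r}\ge\frac{\gamma_r}8.$$

The pairs $(\Lambda_{nr},\chi H_r)$ are independent for different $r$, so

$$\mathbb E\Bigl(\Lambda_n\chi\bigl(\textstyle\bigcup_rH_r\bigr)\Bigr)\ge1-\exp\Bigl(-\tfrac18\sum_r\gamma_r\Bigr)\ge\tfrac1{16}\min\Bigl(1,\sum_r\gamma_r\Bigr).$$

Integrating over $x$ gives $\mathbb E(\Lambda_nZ_n)\ge\epsilon/32$.

**(c)** Take $N$ large, and $N'$ with $1\le\pi[N,N']\le2$. Put $Y=\sum_{n=N}^{N'}\pi_n\Lambda_n$, omitting terms with $\pi_n=0$.

Let $N\le i\le n$, and suppose that exactly $s$ terms of the $n$th array have $j_r\le i$. The variable $\Lambda_i$ depends on generations at most $i$, while $\prod_{r>s}\Lambda_{nr}$ depends on later generations. So

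$$\mathbb E(\Lambda_i\Lambda_n)\le\frac{2^{-s}}{p_1\cdots p_s}.$$

For $s\ge1$, the indices $i$ in question have total $\pi$-mass at most $2p_1\cdots p_s$, by (1). For $s=0$ they have mass at most $2$. Thus $\sum_{i=N}^n\pi_i\mathbb E(\Lambda_i\Lambda_n)\le4$, and $\mathbb EY^2\le16$.

By (b), $\mathbb E(Y\sup_{n\ge N}Z_n)\ge\epsilon/32$. Cauchy's inequality now gives $\|\sup_{n\ge N}Z_n\|_2\ge\epsilon/128$ for every large $N$. This contradicts the hypothesis.

## 5 The condition is sufficient

If $Z_n$ fails to converge to $0$, we examine the sample at a random time at which $Z_n$ is large. Most sample points can be replaced by their conditional intensity (5B). A few are too improbable for this to be accurate enough, and have to be treated one at a time (5C, 5D).

**5A The setting (a)** Fix a closed set $K$ and $\delta\in\,]0,1]$. Put

$$v_1=\delta/448,\qquad\gamma_r=2^{-r-1}v_1,\qquad b_r=600/\gamma_r\qquad(r\ge1).$$

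Let $d_k=d_0^{2^k}$, where $d_0$ is a negative power of $2$ so small that

$$\sum_{k\ge r}d_k^{1/6}\le1/b_r\quad\text{for every }r\ge1.\tag{2}$$

In particular $d_0\le b_1^{-3}<10^{-18}$. Put $A=d_0^{-5}$. All these constants depend on $\delta$ alone.

**(b)** Until the end of 5D we are given

- an interval of integers $I^*=\{N,\dots,N'\}$, with $\eta_N\le v_1$;
- a strictly positive probability $\sigma$ on $I^*$;
- an $I^*$-valued random variable $\tau$, with $\Pr(\tau=n)\le2\sigma_n$ for every $n$.

A point $w\in\Pi$ is **active** if $N\le|w|\le\tau$. The **area** of a set $\Gamma$ of active points is $\mu(\bigcup_{w\in\Gamma}C_\tau(w))$. An array of order $n\in I^*$ is **cheap** if $j_1\ge N$ and

$$\sigma[j_r,n]\le Ap_1\cdots p_r\quad\text{for every }r.$$

**(c)** Put $t_j=\sum_{N\le i<j}\sigma_i$. Given $\Pi$ and $\tau$, choose $\zeta$ uniformly in the right half of $[t_\tau,t_{\tau+1}[$. Then $\zeta$ has a density bounded by $4$, and $\zeta-t_j\ge\frac12\sigma[j,\tau]$ for $N\le j\le\tau$.

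Let $Q$ be a real interval of length $d_k^4$. Suppose that a function $h\ge0$ is the density, with respect to $m$, of a measure dominated by

$$E\mapsto d_k^{-4}\,\mathbb E\bigl(\chi\{\zeta\in Q\}\cdot\#(\Pi\cap E\cap W_{I^*})\bigr).\tag{3}$$

Then we may take $h\le d_k^{-4}$. Lemma 2D, applied to $h/4$ with $\theta=4d_k^4$, gives

$$\int\Psi(h/4e)\,dm\le\frac4e\ln\frac1{d_k}.\tag{4}$$

**(d)** For $k\ge1$, divide $[0,1[$ into $d_k^{-4}$ equal half-open intervals, the **cells of level $k$**. For such a cell $Q$, let $h_Q$ be a density of (3), and put $H_Q=\{w\in W_{I^*}:h_Q(w)>d_k^{-1/2}\}$. By (4),

$$mH_Q\le64d_k^{1/2}\le d_k^{1/3}.$$

The **level** of an active point $w$ is the least $k\ge0$ with $\sigma[|w|,\tau]>d_k^2$. If $k\ge1$, we also have $\sigma[|w|,\tau]\le d_k$. Call $w$ **rare** if its level $k$ is at least $1$ and $w\in H_Q$, where $Q$ is the cell of level $k$ containing $\zeta$. Call the other active points **common**.

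**5B Lemma** If the set of common points has expected area at least $\delta/2$, there is a cheap array with reach at least $\delta/512$.

**proof (a)** Retain only levels of one parity, chosen so that the common points of these levels have expected area at least $\delta/4$. For $x\in K$, let $k(x)$ be the least retained level of a common point in $D_\tau(x)$, if there is one. Put

$$Y_k(x,t)=d_k^{-4}\Pr\bigl(k(x)=k,\ t\le\zeta\le t+d_k^4\bigr),\qquad Y=\sum_kY_k.$$

These vanish unless $0<t<1$, and $\int_K\int Y\,dt\,d\mu\ge\delta/4$.

For any $s$ and $k$,

$$\int_{s-d_k^4}^s\sum_{i\ge k}Y_i(x,t)\,dt\le\Pr(|\zeta-s|\le d_k^4)\le8d_k^4.$$

By Fubini's theorem, $\int Y_k\sum_{i\ge k}Y_i\,dt\le8\Pr(k(x)=k)$. Hence $\int Y^2dt\le16\int Y\,dt$. Since $\min(Y,8)\ge Y-Y^2/32$, there is a $t\in\,]0,1[$ such that

$$\int_K\min(Y(x,t),8)\,\mu(dx)\ge\delta/8.$$

Fix this $t$, and the $n$ for which $t_n\le t<t_{n+1}$.

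**(b)** For each retained $k$, let $g^{(k)}$ be a density of the measure

$$E\mapsto d_k^{-4}\,\mathbb E\bigl(\chi\{t\le\zeta\le t+d_k^4\}\cdot\#\{\text{common points of level }k\text{ in }E\}\bigr).$$

Only finitely many of these measures are non-zero. If a point of generation $j$ is counted here, then $n\le\tau$ and

$$t-t_j>\tfrac12d_k^2-d_k^4>d_{k+2}.$$

So $j\le n$. If $k\ge1$, we also have $\sigma[j,n]\le\sigma[j,\tau]\le d_k$.

Let $J_k$ be the set of $j\in\{N,\dots,n\}$ such that $t-t_j>d_{k+2}$ and, if $k\ge1$, $\sigma[j,n]\le d_k$. We may take $g^{(k)}$ to vanish off $W_{J_k}$. Because $t-t_j\le\sigma[j,n]$, every member of $J_k$ precedes every member of $J_{k'}$ when $k'\ge k+2$. By 2B(a),

$$\int_{D_n(x)}g^{(k)}dm\ge Y_k(x,t).$$

For $k\ge1$, the interval $[t,t+d_k^4]$ meets at most two cells of level $k$. By the definition of a common point, we may therefore take $g^{(k)}\le2d_k^{-1/2}$. Also $g^{(0)}\le d_0^{-4}$. By (4), $\int\Psi(g^{(k)}/64)\,dm\le\frac14\ln(1/d_k)$.

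**(c)** Slice each non-zero $g^{(k)}/64$ by 2B(d). Give each slice $g_r$ the parameters $p_r=1/\max(1,\sup g_r)$ and $j_r=\min J_k$. Listed in order of level, the slices form an array of order $n$, with reach at least

$$\int_K\min(1,Y(x,t)/64)\,\mu(dx)\ge\delta/512.$$

The product of the $p_r$ belonging to level $k$ is at least $d_k^{3/4}$ if $k\ge1$, and at least $d_0^5$ if $k=0$. Now $d_{k-2}=d_k^{1/4}$ and $\frac34(1+\frac14+\frac1{16}+\cdots)=1$. So for a slice of level $k\ge1$,

$$p_1\cdots p_r\ge d_0^5d_k\ge d_0^5\,\sigma[j_r,n].$$

For a slice of level $0$, $p_1\cdots p_r\ge d_0^5$. Thus the array is cheap.

**5C** For a cell $Q$ of level $k$, let $\hat Q$ be the set of $j\in I^*$ such that $[t_j,t_{j+1}[$ lies in the union of $Q$ and its neighbours. This is an interval of integers, and $\sigma(\hat Q)\le3d_k^4$. The sets $\hat Q$ of any one level fall into three disjoint families. Put

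$$H'_Q=\{w\in H_Q:\tfrac12d_k^2\le\sigma[\,|w|,\min\hat Q-1]\le d_k\},$$

or $H'_Q=\emptyset$ if $\hat Q$ is empty. Note that $|w|<\min\hat Q$ for $w\in H'_Q$.

**Lemma** Let $r\ge1$ and $b=b_r$. Let $I\subseteq I^*$ be a non-empty interval, and let $M\ge\sigma(I)$. Let $\phi$ be an order-preserving function from the subintervals of $I$ to $[0,1]$, with $\phi(\emptyset)=0$. For $w\in W_I$, let $I_w$ be an initial segment of $\{n\in I:n>|w|\}$, depending measurably on $w$. Suppose that

$$\int_{W_I}\min\Bigl(1,\sum_{Q:\,w\in H'_Q}\phi(\hat Q\cap I_w)\Bigr)m(dw)\ge\frac{300\,\sigma(I)}{bM},\tag{5}$$

the sum being over cells of level at least $r$. Then there are $j\in I$, a non-empty interval $J\subseteq I$ and a Borel set $T\subseteq W_I$ such that

(i) $j\le|w|$ and $J\subseteq I_w$ for every $w\in T$;

(ii) $0<mT\le b^{-2}$;

(iii) $\sigma[j,\max J]\le b^2M\cdot mT$;

(iv) $\phi(J)\ge\sigma(J)/(M\sqrt{mT})$.

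**proof (a)** Suppose that there is no such triple. For an interval $P\subseteq I$, let $\phi^*(P)$ be the greatest sum of values of $\phi$ over disjoint subintervals of $P$. Working from the left, divide $I$ into intervals $P_1,P_2,\dots$, each as short as possible subject to $\phi^*(P_i)\ge b$. The last may have $\phi^*(P_i)<b$. By minimality, $\phi^*(P_i)\le b+1$.

Put $P_i^+=P_i\cup P_{i+1}$, or $P_i^+=P_i$ for the last interval, and $s_i=\sigma(P_i^+)$. Then

$$\phi^*(P_i^+)\le2b+3\le5b,\qquad\sum_is_i\le2\sigma(I).$$

**(b)** The set of $w\in W_{P_i}$ with $I_w\not\subseteq P_i^+$ has measure less than $\kappa=s_i/(b^2M)$. For otherwise it has a subset $T$ of measure exactly $\kappa$, and $\kappa\le b^{-2}$. In this case $P_{i+1}$ is not the last interval, and $P_{i+1}\subseteq I_w$ for all $w\in T$. As $\phi^*(P_{i+1})\ge b$, some non-empty interval $J\subseteq P_{i+1}$ has

$$\frac{\phi(J)}{\sigma(J)}\ge\frac b{s_i}=\frac1{bM\kappa}\ge\frac1{M\sqrt\kappa}.$$

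With $j=\min P_i$, this is a triple of the excluded kind.

**(c)** Fix $i$ and a cell $Q$ of level $k\ge r$. Let $V$ be the set of $w\in H'_Q\cap W_{P_i}$ such that $I_w\subseteq P_i^+$ and $J_w=\hat Q\cap I_w$ is not empty. The $J_w$ are initial segments of $\hat Q$. Put

$$T_w=\{w'\in V:J_{w'}\supseteq J_w\},\qquad\kappa(w)=mT_w\le d_k^{1/3}\le b^{-2}.$$

The sets $T_w$ form a finite chain, and $w\in T_w$. So $m\{w\in V:\kappa(w)\le u\}\le u$ for every $u\ge0$, and

$$\int_V\kappa^{-1/2}dm\le2\sqrt{mV}\le2d_k^{1/6}.$$

If $V$ is not empty, let $j$ be the least generation occurring in it. Then, for $w\in V$,

$$\tfrac12d_k^2\le\sigma[j,\max J_w]\le\ell_{ik},\qquad\text{where }\ell_{ik}=\min(s_i,2d_k).$$

If $\kappa(w)\ge\ell_{ik}/(b^2M)$, the triple $(j,J_w,T_w)$ satisfies (i)–(iii), so it must violate (iv). The remaining $w\in V$ form a set of measure at most $\ell_{ik}/(b^2M)$. Hence

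$$\int_V\phi(J_w)\,m(dw)\le\frac{\ell_{ik}}{b^2M}\,\phi(\hat Q\cap P_i^+)+\frac{2d_k^{1/6}}M\,\sigma(\hat Q\cap P_i^+).$$

Summed over the cells of level $k$, this is at most $15\ell_{ik}/(bM)+6d_k^{1/6}s_i/M$.

**(d)** By (c), only levels with $d_k^2\le2s_i$ contribute. If $k_1$ is the first such level, then

$$\sum_{k\ge k_1}\ell_{ik}\le s_i+4d_{k_1}^2\le9s_i.$$

Using (b) and (2), the points of $W_{P_i}$ contribute at most $(1+135+6)s_i/(bM)$ to the integral in (5). So that integral is at most $284\,\sigma(I)/(bM)$, a contradiction.

**5D Lemma** If the set of rare points has expected area at least $\delta/2$, there is a cheap array with reach at least $\delta/7168$.

**proof (a)** An **$r$-chain** consists of an $n\in I^*$ and a finite, possibly empty, sequence $w_r,w_{r+1},\dots$ of points of $\Pi$, with the following property. For each $q$ there is a cell $Q$, of level at least $q$, such that $w_q\in H'_Q$ and $\hat Q$ contains both $n$ and the generations of all later points of the sequence. These generations therefore increase strictly and are less than $n$.

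The chain **lies in** $J$ if $J$ contains $n$ and every $|w_q|$. Its **value** relative to a Borel function $R:K\to[0,1]$ is the integral of $1-R$ over $\bigcup_qC_n(w_q)$. Let $\Phi_r(J,R,v)$ be the probability that some $r$-chain lying in $J$ has value at least $v$ relative to $R$. This event depends only on $\Pi\cap W_J$.

**(b)** We show first that $\Phi_1(I^*,0,v_1)\ge\delta/8$. The probability that some $H_Q$ contains $15$ or more points of $\Pi$ is at most

$$\sum_{k\ge1}d_k^{-4}(d_k^{1/3})^{15}\le\delta/4.$$

So, with probability at least $\delta/8$, there are at most $14$ rare points of each level and the rare points have area at least $\delta/8$. Suppose that this happens.

Discard the rare points whose level $k$ satisfies $d_k^4<\sigma_\tau$. Such a level has $d_{k+2}<\sigma_\tau\le d_k$, so there are at most two of them. The area lost is at most $28\eta_N\le\delta/16$. Divide the remaining rare points into $28$ classes, so that within each class any two points have levels differing by at least $2$. Some class has area at least $v_1$. List it in order of level as $w_1,w_2,\dots$.

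Let $k\ge q$ be the level of $w_q$, and let $Q$ be the cell of level $k$ containing $\zeta$. If $j$ is $\tau$ or the generation of a later point of the list, then $\sigma[j,\tau]\le d_k^4$ and $\zeta\in[t_j,t_{\tau+1}[$. So $j\in\hat Q$. Since $d_k^2<\sigma[|w_q|,\tau]\le d_k$ and $\sigma(\hat Q)\le3d_k^4$, we have $w_q\in H'_Q$. Thus the list, with $n=\tau$, is a $1$-chain.

**(c)** Starting from $I_1=I^*$, $R_1=0$ and $M_1=8/\delta$, we construct non-empty intervals $I_r$, functions $R_r$ and numbers $v_r$, $M_r$ such that

$$\Phi_r(I_r,R_r,v_r)\ge\sigma(I_r)/M_r.\tag{6}$$

Note that (6) implies $M_r\ge\sigma(I_r)$. Stop if $v_r\le0$.

Otherwise, any chain counted in (6) has a first point $w$. Round $\int_{C_n(w)}(1-R_r)\,d\mu$ down to a multiple $a$ of $\gamma_r$. The rest of the chain is an $(r+1)$-chain with value at least $v_r-a-\gamma_r$. There are at most $2/\gamma_r$ possibilities for $a$. So we can fix one for which a chain of this kind exists with probability at least $300\,\sigma(I_r)/(b_rM_r)$. Put

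$$\phi(J)=\Phi_{r+1}(J,R_r,v_r-a-\gamma_r),\qquad I_w=\Bigl\{n\in I_r:n>|w|,\ \int_{C_n(w)}(1-R_r)\,d\mu\ge a\Bigr\}.$$

By 2B(a), $I_w$ is an initial segment of $\{n\in I_r:n>|w|\}$.

The rest of the chain lies in $\hat Q\cap I_w$ for some cell $Q$, of level at least $r$, with $w\in H'_Q$. For a given $w$, the existence of such a continuation depends only on generations after $|w|$. So the expected number of $w\in\Pi\cap W_{I_r}$ which have a continuation is at most the integral in (5), with $I=I_r$. Thus (5) holds with $M=M_r$.

Lemma 5C now supplies a triple $(j_r,I_{r+1},T_r)$. Put

$$p_r=mT_r,\qquad g_r=p_r^{-1}\chi T_r,\qquad f_r(x)=\int_{D_{\max I_{r+1}}(x)}g_r\,dm,$$

$$R_{r+1}=R_r+(1-R_r)f_r,\qquad a_r=\int_K(R_{r+1}-R_r)\,d\mu,$$

$$v_{r+1}=v_r-2a_r-\gamma_r,\qquad M_{r+1}=M_r\sqrt{p_r}.$$

By 5C(i) and Fubini's theorem, $a_r\ge a$. Replacing $R_r$ by $R_{r+1}$ lowers the value of any chain by at most $a_r$. So 5C(iv) gives (6) for $r+1$.

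**(d)** The generations occurring in $T_r$ belong to $I_r$ and precede $I_{r+1}$. Hence the $T_r$ are disjoint, the $j_r$ increase, and the intervals $I_r$ shrink strictly. So the construction stops, say with $v_{l+1}\le0$.

Take $n\in I_{l+1}$. Then $\langle(g_r,p_r,j_r)\rangle_{1\le r\le l}$ is an array of order $n$. By 2B(a), $\int_{D_n(x)}g_r\,dm\ge f_r(x)$. Also $R_{l+1}\le\min(1,\sum_rf_r)$. So the reach is at least

$$\int_KR_{l+1}\,d\mu=\sum_ra_r\ge\tfrac12\Bigl(v_1-\sum_r\gamma_r\Bigr)\ge v_1/4.$$

We have $b_r^2=4^{r-1}b_1^2$, and $p_q^{1/4}\le\frac14$ by 5C(ii). So 5C(iii) gives

$$\sigma[j_r,n]\le b_r^2M_1\,p_r\prod_{q<r}p_q^{1/2}\le A\,p_r\prod_{q<r}p_q^{1/4}.$$

**(e)** Distribute the terms, in order, among four classes. Put each term into a class in which the product of the $p_q$ already present is largest. When the $r$th term is placed, that product is at least $\prod_{q<r}p_q^{1/4}$. So every non-empty class is a cheap array. By 2B(c), one of them has reach at least $v_1/16=\delta/7168$.

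**5E Proposition** Let $K$ be closed. Suppose that for every $\epsilon>0$ some summable sequence controls every array of reach at least $\epsilon$ in $K$. Then $Z_n\to0$ almost surely.

**proof** Suppose that $\delta=\frac12\mathbb E\limsup_nZ_n$ is positive, and take the constants of 5A(a). Let $\pi$ be a summable sequence controlling every array of reach at least $\delta/7168$. We may suppose that $\pi$ is strictly positive. Choose $N$ with $\eta_N\le v_1$ and $2A\sum_{n\ge N}\pi_n<1$.

Define $Z'_n$ in the same way as $Z_n$, but using only generations from $N$ onwards. Only finitely many points of $\Pi$ have been omitted, so $Z_n-Z'_n\to0$ almost surely, by 2B(a). There is therefore an $N'$ with $\mathbb E\max_{N\le n\le N'}Z'_n\ge\delta$. Let $\tau$ be the first index at which this maximum is attained, and put

$$\sigma_n=\frac12\Bigl(\Pr(\tau=n)+\frac{\pi_n}{\pi[N,N']}\Bigr)\qquad(N\le n\le N').$$

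We are now in the setting of 5A, and the active points have expected area at least $\delta$. By 5B or 5D, there is a cheap array of reach at least $\delta/7168$. For every $r$, this array satisfies

$$\pi[j_r,n]\le2\pi[N,N']\,\sigma[j_r,n]<p_1\cdots p_r.$$

So it is not controlled by $\pi$, a contradiction.

**5F Proof of Theorem 1C** Necessity follows from 3A, 4A and 1D(b). Sufficiency follows from 5E and 3A.

## 6 Applications

**6A Theorem** Suppose that, for almost every $x$, the sphere $\{y:\rho(x,y)=\alpha\}$ is negligible for every $\alpha\ge0$. For closed $K$, $\epsilon>0$ and $n\ge1$, put

$$c_n(K,\epsilon)=\inf\Bigl\{2^n\int g\ln^+g\,d\mu:\ g\ge0\text{ Borel},\ \int_K\min\Bigl(1,2^n\int_{B_n(x)\setminus K}g\,d\mu\Bigr)\mu(dx)\ge\epsilon\Bigr\},$$

where $\inf\emptyset=\infty$. Then $\mu$ is Mycielski-regular if and only if

$$\sum_{n=1}^\infty e^{-c_n(K,\epsilon)}<\infty\quad\text{for every closed }K\text{ and every }\epsilon>0.$$

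**proof** Here $D_n(x)=(B_n(x)\setminus K)\times[1,2^{n+1}[$ for almost every $x\in K$.

**(a)** Given an array of order $n\ge1$ and reach at least $\epsilon$, put

$$g(y)=2^{-n-1}\int_1^{2^{n+1}}\sum_rg_r(y,s)\,ds.$$

This is admissible for $c_n(K,\epsilon/2)$. By Jensen's inequality, $2^{n+1}\int\Psi(g)\,d\mu\le\sum_r\ln(1/p_r)$. So $p_1\cdots p_l\le e^{-c_n(K,\epsilon/2)}$. If the series converge, we can therefore take $\pi_0=1$ and $\pi_n=e^{-c_n(K,\epsilon/2)}$ in 1C.

**(b)** Conversely, suppose that $\pi$ controls all arrays of reach at least $\epsilon/2$, and that $\eta_n\le\epsilon/2$. Let $g$ be admissible for $c_n(K,\epsilon)$, with $\int\Psi(g)\,d\mu$ finite. Regard $g$ as a function on $W_{\{n\}}$, slice it by 2B(d), and discard the first slice. This costs at most $\eta_n$ in reach.

What remains is an array of reach at least $\epsilon/2$, with every $j_r=n$ and $p_r=1/\max(1,\sup g_r)$. It has $p_1\cdots p_l\ge\exp(-2^n\int\Psi(g)\,d\mu)$. Hence $\pi_n\ge e^{-c_n(K,\epsilon)}$.

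**6B Theorem** Suppose that $\eta_j=O(1/\ln j)$, and that (D) holds for every closed $K$. Then $\mu$ is Mycielski-regular. Condition (D) holds, in particular, if $\mu$ has the Lebesgue density property, that is, if $\mu(E\cap B(x,\alpha))/\mu B(x,\alpha)\to1$ as $\alpha\downarrow0$ for almost every point $x$ of each measurable set $E$.

**proof (a)** Say $\eta_j\le C/\ln j$ for $j\ge2$, and fix $K$ and $\epsilon$. Choose $\theta\le\frac12$ such that $4C\theta+4C/\ln(1/\theta)<\epsilon/2$. Put

$$\pi_j=1\quad(j<N),\qquad\pi_j=\frac1{\ln j}-\frac1{\ln(j+1)}\quad(j\ge N).$$

Here $N$ is so large that, for $n\ge N$, we have $\pi_n\ge n^{-2}$ and $\int_K\min(1,mD_n(x)/\theta)\,\mu(dx)\le\epsilon/2$.

Consider an array of order $n$ which $\pi$ does not control. It has $j_1\ge N$. Delete the terms with $p_r>\theta$, losing at most $\epsilon/2$ in reach. After renumbering, $\theta^r>\pi[j_r,n]$ for every $r$.

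If $j_r\le\sqrt n$, then $\pi[j_r,n]\ge1/(2\ln j_r)$, so the $r$th term has reach at most $C/\ln j_r\le2C\theta^r$. Each of the other terms has reach at most $2C/\ln n$. There are at most $2\ln n/\ln(1/\theta)$ of them, because $\theta^r>n^{-2}$. So the original array had reach less than $\epsilon$, and 1C applies.

**(b)** Write $U=U(x,\alpha_n(x))$ and $B=B_n(x)$. Then $D_n(x)$ is included in the union of $U\times[1,2^{n+1}[$ and $B\times[1,2/\mu B[$. So, for $x$ in the support,

$$mD_n(x)\le2\,\frac{\mu(U\setminus K)}{\mu U}+2\,\frac{\mu(B\setminus K)}{\mu B},\tag{7}$$

the first term being omitted if $U$ is empty. An open ball is an increasing union of concentric closed balls. So both ratios tend to $0$ at every density point of $K$.

**6C Corollary** The following are Mycielski-regular:

**(a)** every Borel probability measure on a finite-dimensional normed space;

**(b)** every Borel probability measure on a separable metric space for which $\mu B(x,\alpha)$ is independent of $x$ for each $\alpha$, and so every one which is invariant under a transitive group of isometries.

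**proof (a)** The density property is the Besicovitch–Morse theorem (Federer 69, §§2.8–2.9). For $\eta_j$ we use the cone argument of Stone 77. Cover the unit sphere by $C$ sets of diameter at most $1$, and consider the cones they generate at a vertex $y$. If $x,x'$ lie in the same cone and $\|x'-y\|\le\|x-y\|$, then $\|x-x'\|\le\|x-y\|$.

So the part of $\{x:\mu B(x,\|x-y\|)\le2^{-j}\}$ in any one cone is covered by an increasing sequence of sets of measure at most $2^{-j}$. Thus $\eta_j\le C2^{-j}$, and 6B applies.

**(b)** Since $\mu B(x,\rho(x,y))=\mu B(y,\rho(x,y))$, we have $\eta_j\le2^{-j}$. The radius $\alpha_n$ does not depend on $x$. By Fubini's theorem, each ratio in (7) has integral over $K$ at most $\mu\{y\notin K:\rho(y,K)\le\alpha_n\}$, which tends to $0$. Again 6B applies.

**6D Example** Let $1\le\psi_j\to\infty$. There is an atomless Borel probability measure on a compact metric space which has the Lebesgue density property, satisfies $\eta_j\le\psi_j/\ln j$ for $j\ge2$, and is not Mycielski-regular.

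**proof (a)** We elaborate Example 1D of Fremlin 10. Put $\epsilon_k=2^{-k-3}$. Let $X=\prod_iX_i$, with the product measure, where the factors are as follows.

$X_{2k}$ has $L_k$ points of equal mass, at mutual distance $1$. Here $L_k\ge2$ is a power of $2$, to be chosen in (d).

$X_{2k+1}$ consists of the **words** in $\{0,1\}^{N_k}$ and further points $z_1,\dots,z_{N_k}$, where

$$M_k=L_k\prod_{i<k}L_i2^{N_i},\qquad N_k=(4/\epsilon_k)^{M_k}.$$

The point $z_l$ has mass $\epsilon_k2^{-l}$, and the words share the remaining mass equally. Distinct words with exactly $l$ initial letters in common are at distance $1+1/(l+1)$. The point $z_l$ is at distance $1+1/(l+1)$ from every word, and at distance $2$ from every other $z_{l'}$.

All non-zero distances lie in $[1,2]$, so these are metrics $\rho_i$. Put $\rho(x,y)=3^{-i}\rho_i(x(i),y(i))$, where $i$ is the first coordinate at which $x$ and $y$ differ. This is a metric inducing the product topology, and $\mu$ is atomless.

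**(b)** Reveal the coordinates in turn. In an odd coordinate, reveal first whether it is a word (and, if not, which $z_l$ it is), and then reveal the letters one at a time. This gives a refining sequence of finite partitions generating the Borel sets.

For almost every $x$, all but finitely many odd coordinates are words. A small closed ball about such an $x$ is either a member of one of these partitions, or has the form

$$\{y:y{\restriction}(2k+1)=x{\restriction}(2k+1),\ y(2k+1)\text{ shares }l\text{ initial letters with }x(2k+1)\text{ or is some }z_{l'}\text{ with }l'\ge l\}.$$

In the second case it includes a member of a partition, containing $x$, which carries a proportion at least $1-3\epsilon_k$ of its mass. The martingale convergence theorem now gives the Lebesgue density property.

**(c)** Let $K$ be the closed set of points whose odd coordinates are all words, so that $\mu K\ge\frac34$. The points of $K$ have $M_k$ different restrictions $\varsigma$ to the coordinates up to $2k$. The corresponding cylinders have a common measure between $3/(4M_k)$ and $1/M_k$.

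For $1\le l\le N_k$, define $n$ by $2^n=2^{l-1}M_k$, and put

$$T_\varsigma=\{y:y\text{ extends }\varsigma,\ y(2k+1)=z_l\}\times[2^n,2^{n+1}[.$$

Then $\epsilon_k/4\le mT_\varsigma\le1$. If $x\in K$ extends $\varsigma$, the closed ball about $x$ through any of these points $y$ has measure at most $(1+2\epsilon_k)2^{-l}/M_k\le2^{-n}$. So $T_\varsigma\subseteq D_n(x)$.

The triples $(\chi T_\varsigma/mT_\varsigma,\,mT_\varsigma,\,n)$ therefore form an array of order $n$ and reach $\mu K$. Any sequence controlling it has $\pi_n\ge(\epsilon_k/4)^{M_k}=1/N_k$. For each $k$ this applies to $N_k$ values of $n$, and different $k$ give different values. So $\pi$ is not summable, and $\mu$ is not Mycielski-regular.

**(d)** Let $\beta_k$ be the least measure of a cylinder specifying the coordinates below $2k$. Thus $\beta_0=1$ and $\beta_{k+1}=\be_k\epsilon_k2^{-N_k}/L_k$. Suppose that $\beta_{k+1}\le2^{-j}<\beta_k$.

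If $\mu B(x,\rho(x,y))\le2^{-j}$, then $x$ and $y$ must agree in all coordinates up to $2k$. So $\eta_j\le1/L_k$. On the other hand, $\ln j\le C_kL_k$, where $C_k$ depends only on $k$ and $L_0,\dots,L_{k-1}$. Choose $L_k$ so large that $\psi_j\ge C_k$ whenever $\ln j\ge L_k$. Then $\eta_j\ln j\le\psi_j$, whether or not $\ln j\ge L_k$.

## 7 Problems

**7A** Theorem 1C concerns all measurable functions together. Is there a comparable criterion for a single function?

**7B** The proof of 3A uses the rule that ties go to the earliest point. What is the criterion when ties are broken by independent random marks?

## References

Bass J.J. [12] 'Mycielski-regular measures', Real Analysis Exchange 37 (2011/12) 363–374.

Cesari T.R. & Colomboni R. [20] 'A nearest neighbor characterization of Lebesgue points in metric measure spaces', arXiv:2007.03937.

Devroye L. [81] 'On the inequality of Cover and Hart in nearest neighbor discrimination', IEEE Trans. Pattern Analysis and Machine Intelligence 3 (1981) 75–78.

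Federer H. [69] *Geometric Measure Theory.* Springer, 1969.

Fisher M.L., Nemhauser G.L. & Wolsey L.A. [78] 'An analysis of approximations for maximizing submodular set functions II', Mathematical Programming Study 8 (1978) 73–87.

Fremlin D.H. [10] 'Problem GO', note, version of 30.10.10.

Fritz J. [75] 'Distribution-free exponential error bound for nearest neighbor pattern classification', IEEE Trans. Information Theory 21 (1975) 552–557.

Györfi L., Pestov V.G., Walk H. & Weiss R. [26] 'On $k$-nearest-neighbor regression in metric spaces', arXiv:2610.41896.

Kahane J.-P. [85] *Some Random Series of Functions*, 2nd ed. Cambridge U.P., 1985.

Kumari S. & Pestov V.G. [24] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II', arXiv:2305.17282.

Last G. & Penrose M.D. [18] *Lectures on the Poisson Process.* Cambridge U.P., 2018.

Lyons R. [92] 'Random walks, capacity and percolation on trees', Annals of Probability 20 (1992) 2043–2088.

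Park J. & Pham H.T. [24] 'On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes', Annals of Mathematics 199 (2024) 1293–1321.

Penrose M.D. [07] 'Laws of large numbers in stochastic geometry with statistical applications', Bernoulli 13 (2007) 1124–1150.

Pestov V.G. [25] 'Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III', arXiv:2512.17058.

Stone C.J. [77] 'Consistent nonparametric regression', Annals of Statistics 5 (1977) 595–645.

Talagrand M. [21] *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

Wagner T.J. [71] 'Convergence of the nearest neighbor rule', IEEE Trans. Information Theory 17 (1971) 566–571.
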